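# Generalization error of optimal first-order algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noisy observations and a power-law spectrum, sufficiently regular spectral algorithms have the same asymptotic error on Gaussian features as on a lattice. We show that this universality cannot be extended to the best algorithm that makes $t$ gradient steps. We find its error up to constant factors for every $t$ and every large sample size $N$, allowing the schedule to use the exact population spectrum. On the lattice, a fixed schedule resolves eigenvalues down to $t^{-2-\nu}$, where $\nu$ is the eigenvalue exponent. For Gaussian features with the same spectrum, we prove that (i) the resolution $t^{-2}$ of classical acceleration can be improved by a factor $(\log N)^\nu$ and no more, (ii) it degrades to $(tN)^{-1}$ once $t>N$, and (iii) choosing among $2^b$ schedules after seeing the data replaces $\log N$ by $\log N+\sqrt b$.

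## 1 Introduction

Many kernel methods are described by a profile $h(\lambda)$, which says how much of the data is fitted at each eigenvalue of the kernel matrix. Velikanov, Panov and Yarotsky (2024), cited below as VPY, study the generalization error $L[h]$ as a functional of this profile under the power laws

$$\lambda_l\asymp l^{-\nu}\quad(\nu>1),\qquad c_l^2\asymp l^{-\kappa-1}\quad(\kappa>0)$$

for the kernel eigenvalues and target coefficients. They consider Gaussian features (the *Wishart model*) and a translation-invariant kernel on a lattice (the *Circle model*). With noisy observations, both reduce asymptotically to their Naive Model of Noisy Observations (NMNO),

$$L^{(\mathrm{nmno})}[h]=\frac12\sum_{l\le N}\Big[c_l^2\big(1-h(\lambda_l)\big)^2+\frac{\sigma^2}{N}h(\lambda_l)^2\Big].\tag{1}$$

This equivalence assumes a Lipschitz condition on the profile, which they expect can be weakened. Sharp error formulas have since been proved for analytic profiles (Li et al., 2024; Cheng, 2026), and Kim et al. (2026) give risk bounds for general filters.

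A first-order method with $t$ steps has a polynomial profile of degree $t$. We ask how small $L[h]$ can be over these profiles, and whether the answer is still universal.

For quadratic optimization, accelerated schedules have the rate $t^{-2\kappa/\nu}$ and conjugate gradients have the rate $t^{-(2+\nu)\kappa/\nu}$. Both exponents are tight (Nemirovskiy and Polyak, 1984; Brakhage, 1987; Velikanov and Yarotsky, 2024). However, the lower bound for schedules is a worst case over spectra, as are recent matrix–vector lower bounds (Dereziński et al., 2026; Chen et al., 2026). It does not apply to a schedule designed for a known population, which can exploit gaps between eigenvalues (Axelsson and Lindskog, 1986; Goujaud et al., 2022). Average-case rates have been computed for fixed limiting spectral densities (Pedregosa and Scieur, 2020; Cunha et al., 2022), and Lu et al. (2026) fit polynomial filters to the risk in the proportional regime.

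The closest lower bound is that of Musco et al. (2018). Following Greenbaum (1989), they study polynomials that are small on tiny intervals around the eigenvalues. They show that logarithmically many intervals per octave already force the degree to be at least of order the fifth root of the condition number. In our problem such intervals arise from sampling, and we need a sharp bound on the expected test error.

*Our contribution.* In each setting the optimal error is $\asymp\Gamma^{-\kappa/\nu}+N^{-\kappa/(\kappa+1)}$, where $1/\Gamma$ is the smallest eigenvalue that $t$ steps can resolve. Table 1 lists the values of $\Gamma$.

**Failure of universality.** The optimal errors of the Circle and Wishart models can differ by a power of $N$, although the two models have the same population spectrum.

**Fixed schedules.** We determine $\Gamma$ in the Wishart model for all $t$. Knowing the population gives a logarithmic gain, and the quadratic growth of $\Gamma$ ends at $t\asymp N$.

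**Tuning.** We find the tradeoff between steps and data-dependent tuning. For $t\gg\log N$, and until the statistical error takes over, matching the Circle model takes $2^{\Theta(t^2)}$ candidate schedules.

| Setting | $\Gamma$ | Steps needed for error $O(N^{-\kappa/(\kappa+1)})$ |
|---|---|---|
| Circle and NMNO | $t^{2+\nu}$ | $N^{s_*/(2+\nu)}$ |
| Wishart, one schedule | $t\,(t\wedge N)\big(t\wedge\log(e+N/t)\big)^\nu$ | $N^{s_*/2}(\log N)^{-\nu/2}$ if $s_*<2$, and $N^{s_*-1}$ if $s_*\ge2$ |
| Wishart, $2^b$ schedules, $b\ge1$ | $t^2\big(t\wedge(\log N+\sqrt b)\big)^\nu$ | $N^{s_*/(2+\nu)}\vee N^{s_*/2}(\log N+\sqrt b)^{-\nu/2}$ |

*Table 1. All entries are tight up to constant factors. Here $s_*=\nu/(\kappa+1)$ is the localization scale of VPY, $\wedge=\min$ and $\vee=\max$.*

## 2 Setting

**Population spectrum.** Fix $\nu>1$, $\kappa>0$ and a noise level $\sigma>0$. All models use the spectrum of the Circle model of VPY, in decreasing order:

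$$\lambda_l=(\lfloor l/2\rfloor+1)^{-\nu},\qquad c_l^2=(\lfloor l/2\rfloor+1)^{-\kappa-1},\qquad l\ge1.$$

The indices $l=1,2,3,\dots$ correspond to the frequencies $0,1,-1,\dots$. The positive constants $c,C$ and those in $\asymp$ depend only on $\nu,\kappa,\sigma$. We assume throughout that $N$ exceeds such a constant.

**Data models.** *Wishart model.* Let $\Lambda=\operatorname{diag}(\lambda_l)$, and let $\Phi$ have independent rows $\phi_l\sim\mathcal N(0,I_N)$. Put $K=\Phi^T\Lambda\Phi$ and $H=K/N$. A target with coefficients $\mathbf a$ gives observations $\mathbf y=\Phi^T\mathbf a+\sigma\boldsymbol\varepsilon$, with independent noise $\boldsymbol\varepsilon\sim\mathcal N(0,I_N)$. The estimator and its error are

$$\widehat{\mathbf a}=\Lambda\Phi K^{-1}h(H)\mathbf y,\qquad L[h]=\tfrac12\mathbb E\|\widehat{\mathbf a}-\mathbf a\|^2.$$

Changing the signs of the rows of $\Phi$ shows that $L[h]$ is an affine function of the squares $a_l^2$. It is therefore the same for the fixed target $a_l=c_l$ and for independent $a_l\sim\mathcal N(0,c_l^2)$. We use the Gaussian target; the choice matters only when $h$ depends on the labels. We treat this model exactly, whereas VPY use a resolvent approximation with a continuous spectrum.

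*Circle model.* The inputs form a randomly shifted lattice of $N$ points on the circle. For $l\le N$, let $\mathcal A_l$ be the set of indices whose frequency is congruent to that of $l$ modulo $N$. Put $x_l=\sum_{i\in\mathcal A_l}\lambda_i$ and $R_l=x_l^{-2}\sum_{i\in\mathcal A_l}\lambda_i^2$. Theorem 1 of VPY states that

$$L[h]=\frac12\sum_{l\le N}\Big[\frac{\sigma^2}{N}R_lh(x_l)^2+\sum_{i\in\mathcal A_l}c_i^2\Big(1-2\frac{\lambda_i}{x_l}h(x_l)+R_lh(x_l)^2\Big)\Big].\tag{2}$$

**First-order algorithms.** Let $\mathcal P_t$ be the set of real polynomials $h$ of degree at most $t$ with $h(0)=0$. We call its elements *schedules* and write $p=1-h$. This class covers $t$ gradient steps from zero with any predetermined learning rates, momenta and memory. A schedule may depend on $t$, $N$, $\sigma$ and all $\lambda_l,c_l$.

A *$b$-bit algorithm* fixes a list of at most $2^b$ schedules in advance. It then selects one by an arbitrary measurable function of $(\Phi,\mathbf y)$.

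## 3 First-order algorithms and their generalization error

### 3.1 Circle model and NMNO

In these models the eigenvalues are deterministic. A schedule can place roots at the top $t/4$ of them and use its remaining degree to accelerate on $[0,Ct^{-\nu}]$. This gives the known exponent of conjugate gradients, which is our baseline.

**Proposition 1.** *In the Circle model and in NMNO, for all $t\ge1$,*

$$\inf_{h\in\mathcal P_t}L[h]\asymp t^{-(2+\nu)\kappa/\nu}+N^{-\kappa/(\kappa+1)}.$$

### 3.2 Wishart model: fixed schedules

**Theorem 1.** *In the Wishart model, for all $t\ge1$,*

$$\inf_{h\in\mathcal P_t}L[h]\asymp\Big[t\,(t\wedge N)\big(t\wedge\log(e+N/t)\big)^\nu\Big]^{-\kappa/\nu}+N^{-\kappa/(\kappa+1)}.$$

*The upper bound is attained by plain gradient descent with positive, varying step sizes.*

We prove all lower bounds in Appendix C and all upper bounds in Appendix D.

The logarithm has a simple origin. A polynomial that accelerates on $[0,\lambda_k]$ has size $e^{\Theta(t)}$ at a typical larger eigenvalue. If that eigenvalue is known to relative accuracy $\delta$, suppressing it takes a root of multiplicity about $t/\log(1/\delta)$. The degree therefore suffices for $k\asymp\log(1/\delta)$ eigenvalues.

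The polynomial must also be controlled on samples of probability $e^{-t}$, on which the leading eigenvalues move by $\delta\approx\sqrt{t/N}$. For $t>N$, such samples have a top eigenvalue of order $t/N$, which costs a factor $t/N$ in resolution. The lower bound shows that no polynomial avoids these costs.

**Corollary 1.** *For $\log N\le t\le N^{s_*/(2+\nu)}$,*

$$\frac{\inf_{\mathcal P_t}L^{(\mathrm{wishart})}}{\inf_{\mathcal P_t}L^{(\mathrm{circle})}}\asymp\frac{\inf_{\mathcal P_t}L^{(\mathrm{wishart})}}{\inf_{\mathcal P_t}L^{(\mathrm{nmno})}}\asymp\Big(\frac{t}{\log N}\Big)^{\kappa}.$$

Indeed, in this range the first terms in Proposition 1 and Theorem 1 dominate, and $\log(e+N/t)\asymp\log N$.

The corollary does not contradict the equivalence theorem of VPY, whose Lipschitz condition on $\log|1-h|$ excludes roots of $p$. It limits how far that condition can be weakened: the equivalence cannot cover all schedules that are near-optimal for NMNO, even at the level of exponents.

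By Jensen's inequality, the lower bound of Theorem 1 also holds for any randomized method whose mean output, given the data, is that of a fixed schedule. This includes multi-pass SGD with predetermined coefficients and independent uniform mini-batches of any size.

### 3.3 Wishart model: tuned schedules

**Theorem 2.** *In the Wishart model, for all integers $t,b\ge1$, the smallest expected error of a $b$-bit algorithm with $t$ steps is*

$$\asymp\Big[t^2\big(t\wedge(\log N+\sqrt b)\big)^\nu\Big]^{-\kappa/\nu}+N^{-\kappa/(\kappa+1)}.$$

One bit removes the slowdown at $t>N$, because it lets the algorithm reject rare samples. After that, a search over as many as $N^{\log N}$ candidates gains only a constant factor. In particular, the gap in Corollary 1 is not caused by rare samples. The square root appears because suppressing $k$ eigenvalues requires about $k$ digits of each.

## 4 Discussion

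With noisy observations, the best error without a limit on steps has the same order in all three models. The number of steps needed to reach it depends on how accurately the empirical eigenvalues can be predicted, and the functional (1) carries no information about that. For fixed schedules on Gaussian features, the exponent of this number has a transition at $\nu=2(\kappa+1)$.

Our results assume exact arithmetic and a fixed positive noise level, and they do not identify the leading constants. The lower bounds use the Gaussian distribution of the features. We do not know whether Theorem 2 also holds for the Circle kernel with independent random inputs.

## A Auxiliary estimates

Throughout the appendices,

$$\beta=\frac{\kappa}{\kappa+1},\qquad N_*=\lceil N^{1-\beta}\rceil,\qquad \epsilon_*=\lambda_{N_*},\qquad \tau_0=N^{-\beta/3}.$$

### A.1 Wishart model

The operator $\widehat\Sigma=\Lambda^{1/2}\Phi\Phi^T\Lambda^{1/2}/N$ has the same nonzero eigenvalues $\widehat\lambda_1\ge\dots\ge\widehat\lambda_N$ as $H$. Put

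$$\Delta=\big\|(\Lambda+\epsilon_*)^{-1/2}(\widehat\Sigma-\Lambda)(\Lambda+\epsilon_*)^{-1/2}\big\|.$$

We use the following theorem of Koltchinskii and Lounici (2017). Take $N$ independent centered Gaussian vectors with covariance $\Sigma$, and let $r=\operatorname{Tr}\Sigma/\|\Sigma\|$ and $s\ge1$. With probability at least $1-e^{-s}$, their sample covariance is within $C\|\Sigma\|\big(\sqrt{(r+s)/N}+(r+s)/N\big)$ of $\Sigma$ in operator norm.

Applying it to $\Lambda(\Lambda+\epsilon_*)^{-1}$, for which $r\le CN_*$, and to $\Lambda$ gives

$$\mathbb E\Delta^2\le CN^{-\beta},\qquad \mathbb P(\Delta>\delta)\le e^{-cN\delta^2},\qquad (\mathbb E\widehat\lambda_1^{\,q})^{1/q}\le C(1+q/N)\tag{3}$$

for $\tau_0\le\delta\le1$ and $q\ge1$. The min–max principle gives

$$|\widehat\lambda_l-\lambda_l|\le2\Delta\lambda_l\quad(l\le N_*),\qquad \mathbb E\sum_l\Big(1\wedge\frac{\widehat\lambda_l}{\epsilon_*}\Big)\le N_*+\sum_{l>N_*}\frac{\lambda_l}{\epsilon_*}\le CN_*.\tag{4}$$

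For the second bound, note that the first $N_*$ features contribute a matrix of rank at most $N_*$ to $H$.

**Lemma 1.** *Let $\Delta\le1/8$ and $l\le N_*$. Then:*

1. *$\Lambda\preceq2(\widehat\Sigma+\epsilon_*)$.*
2. *The spectral projector $\Pi$ of $\widehat\Sigma$ on $[0,\lambda_l/2]$ satisfies $\|\Pi\mathbf e_l\|\le C\Delta$, where $\mathbf e_l$ is the $l$-th basis vector.*
3. *A unit eigenvector $\mathbf v$ of $\widehat\Sigma$ with eigenvalue $\widehat\lambda_l$ has squared norm at most $C\Delta^2$ on the coordinates $i$ with $\lambda_i\notin[\lambda_l/2,2\lambda_l]$.*

*Proof.* Replacing $\epsilon_*$ by $x\ge\epsilon_*$ can only decrease $\Delta$. Hence $\Lambda+x\preceq2(\widehat\Sigma+x)$, which gives the first claim. Let $R=(\Lambda+\lambda_l)^{1/2}$. The identity $\Pi\mathbf e_l=(\lambda_l-\widehat\Sigma)^{-1}\Pi(\Lambda-\widehat\Sigma)\mathbf e_l$ gives

$$\|\Pi\mathbf e_l\|\le\frac2{\lambda_l}\|\Pi R\|\,\Delta\,\|R\mathbf e_l\|\le C\Delta.$$

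Finally, $\|R^{-1}(\Lambda-\widehat\lambda_l)\mathbf v\|^2\le\Delta^2\|R\mathbf v\|^2\le C\Delta^2\lambda_l$. By (4), $(\lambda_i-\widehat\lambda_l)^2/(\lambda_i+\lambda_l)\ge c\lambda_l$ on the stated coordinates. ∎

Let the subscripts $\le$ and $>$ denote restriction to the features $l\le N$ and $l>N$.

**Lemma 2.** *There is an event $G$ of probability $1-o(1)$, determined by $\Phi_>$, on which every $\widehat{\mathbf a}=\Lambda\Phi\boldsymbol\alpha$ satisfies*

$$\|\Phi^T\mathbf a-K\boldsymbol\alpha\|\le\big(\|\Phi_\le\|+C\sqrt N\big)\|\widehat{\mathbf a}-\mathbf a\|+C\sqrt N\|\mathbf a_>\|+\|\Phi_>^T\mathbf a_>\|.$$

*Moreover, $\|\Phi_\le\|\le3\sqrt N$ with probability $1-o(1)$.*

*Proof.* For $P\ge N$, the singular values of a standard Gaussian $P\times N$ matrix lie within $\sqrt N+s$ of $\sqrt P$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001). This proves the last claim. Applied to the rows $N<l\le5N$, it also gives $\|\widehat{\mathbf a}_>\|\ge cN^{1/2-\nu}\|\boldsymbol\alpha\|$ for all $\boldsymbol\alpha$, with probability $1-o(1)$.

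The covariance bound applied to $\Lambda_>$ shows that $K_>=\Phi_>^T\Lambda_>\Phi_>$ has norm at most $CN^{1-\nu}$ with probability $1-o(1)$. Let $G$ be the intersection of these two events. On $G$,

$$\|K_>\boldsymbol\alpha\|\le C\sqrt N\|\widehat{\mathbf a}_>\|\le C\sqrt N\big(\|\widehat{\mathbf a}-\mathbf a\|+\|\mathbf a_>\|\big).$$

Now use $\Phi^T\mathbf a-K\boldsymbol\alpha=\Phi_\le^T(\mathbf a-\widehat{\mathbf a})_\le+\Phi_>^T\mathbf a_>-K_>\boldsymbol\alpha$. ∎

### A.2 Circle model and the statistical term

In the Wishart model, reveal $\Phi$ and all $a_i$ with $i\ne l$. The posterior variance of $a_l$ is then $(c_l^{-2}+\|\phi_l\|^2/\sigma^2)^{-1}$. By Jensen's inequality, every estimator has error at least

$$\frac12\sum_{l\le N}\big(c_l^{-2}+N/\sigma^2\big)^{-1}\asymp N^{-\beta}.\tag{5}$$

**Lemma 3.** *In the Circle model, and in NMNO with $x_l=\lambda_l$, we have $0\le x_l-\lambda_l\le CN^{-\nu}$ and, uniformly in $h$,*

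$$L[h]\asymp\sum_{l\le N}\Big[c_l^2p(x_l)^2+\frac{h(x_l)^2}{N}\Big]\ge cN^{-\beta}.$$

*Proof.* The last inequality follows by minimizing each term. The bound on $x_l$ follows by summing over $\mathcal A_l$. It remains to compare (2) with the displayed sum.

Put $e=1-\lambda_l/x_l$. Then $e\le C(l/N)^\nu$ and $c\le(1-e)^2\le R_l\le(1-e)^2+e^2\le1$. The term $i=l$ in (2) equals

$$c_l^2\big[(p+eh)^2+(R_l-(1-e)^2)h^2\big],$$

and $c_l^2e^2\le C/N$. Together with the noise term, it is therefore $\asymp c_l^2p^2+h^2/N$. The terms $i\ne l$ are nonnegative and sum to at most $CN^{-\kappa-1}(1+h^2)$. They are absorbed after summing over $l$, since $N^{-\kappa}\le N^{-\beta}$. ∎

## B Polynomials on thick sets

### B.1 A weighted inequality

Fix $D\ge1$. Call a set $E$ *$d$-thick* in an interval $J$ if, for any $z_1,\dots,z_{d-1}\in J$, there is $\lambda\in E\cap J$ with

$$\prod_{i<d}\frac{|\lambda-z_i|}{|J|}\ge e^{-Dd}.$$

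For $d=1$ this just means that $E$ meets $J$.

Let $0<\gamma\le1/2$, $1\le Y\le t$ and $\epsilon>0$. For $u\in[0,2t]$, write $v=1+u$ and define

$$n(u)=\Big\lceil v^{1-\gamma}+Y\Big(1\wedge\frac vY\Big)^{1+\gamma}+\frac{v^2}{t}\Big\rceil.$$

This function is nondecreasing and satisfies $\sqrt v\le n(u)\le6v$. Summing geometric series gives

$$\sum_{i\ge0:\ 2^i\le2t}2^{-i}n(2^i)\le C_\gamma.\tag{6}$$

The next lemma is in the spirit of the summability criteria for Green's functions of Carleson and Totik (2004). We prove it directly.

**Lemma 4.** *There are $\eta,c_0\in(0,1)$, depending only on $\gamma$ and $D$, with the following property. For a polynomial $p$ of degree at most $t$ with $p(0)=1$, put*

$$J(u,d)=\big[\epsilon(u+\eta d/2)^2,\ \epsilon(u+\eta d)^2\big],\qquad E(u)=\big\{\lambda:|p(\lambda)|\le c_0e^{Dn(u)}\big\}.$$

*Then there is $u\in[0,2t]$ such that $E(u)$ is neither $1$-thick in $J(u,1)$ nor $n(u)$-thick in $J(u,n(u))$.*

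*Proof.* Suppose that no such $u$ exists. Let $f(z)=p(\epsilon z^2)$ and $D'=2D+2$, and choose $T=2^I\in[t,2t)$.

*The weight.* For $\Im z\ge0$, put

$$W(z)=\sum_{i=0}^Iw_i\log\big|1-\mathrm iz/2^i\big|^2,\qquad w_i=5D'n(2^i),$$

and extend it by $W(\bar z)=W(z)$. By (6), $W$ is Lipschitz on $\mathbb C$ with a constant $B\ge1$ depending only on $\gamma,D$. On $\mathbb R$ it is even, increases with $|u|$, and vanishes at $0$. Since $\log(5/4)>1/5$, we have $W(u)\ge D'n(u)$ on $[1/2,T]$. Hence

$$W(u)\ge D'n(u)-9D'\qquad(0\le u\le T).\tag{7}$$

Let $S=\sup_{\mathbb R}|f|e^{-W}\ge1$. Since $w_I\ge8t$, the function $f(z)\prod_i(1-\mathrm iz/2^i)^{-2w_i}$ is holomorphic in the upper half-plane and vanishes at infinity. Thus $S<\infty$. The maximum principle and the evenness of $f$ give $|f|\le Se^W$ on $\mathbb C$.

*Large $u$.* Let $u\ge T$ and $s=u^2/T^2$. Chebyshev's bound on the growth of polynomials outside $[-T/2,T/2]$ gives $|f(u)|\le(16s)^tSe^{W(T/2)}$. The last term of $W$ alone gives $W(u)-W(T/2)\ge8t\log(1.6\sqrt s)$. As $1.6^8>32$, we get $|f(u)|e^{-W(u)}\le S/2$.

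*Small $u$.* Let $0\le u\le T$. Choose $d\in\{1,n(u)\}$ such that $E(u)$ is $d$-thick in $J=J(u,d)$, and put $r=\eta d$. Let $f_d$ be the Taylor polynomial of $f$ at $u$ of order $d-1$.

For each root $\zeta$ of $f_d$, let $\zeta^*$ be the nearest point of $[u+r/2,u+r]$ and put $z=\epsilon(\zeta^*)^2$. For any $u'$ in this segment and $\lambda=\epsilon u'^2$, we have $|\lambda-z|/|J|\le\frac83|u'-\zeta|/r$. Therefore

$$\frac{|u-\zeta|}{|u'-\zeta|}\le1+\frac r{|u'-\zeta|}\le\frac{4|J|}{|\lambda-z|}.$$

By thickness, there is such a $u'$ with $|f(u')|\le c_0e^{Dn(u)}$ and

$$|f(u)|=|f_d(u)|\le e^{(D+2)d}|f_d(u')|.$$

This also holds trivially if $f_d\equiv0$.

Set $R=20e^{D+2}$ and $\eta=1/(BR)$. Cauchy's estimates on the circle of radius $Rr$ about $u$ give

$$|f(u')-f_d(u')|\le2R^{-d}Se^{W(u)+d}.$$

Combining the last two displays with (7), we obtain

$$|f(u)|e^{-W(u)}\le c_0e^{9D'}+2(e/20)^dS\le c_0e^{9D'}+S/2.$$

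The two ranges of $u$ together give $S\le2c_0e^{9D'}$. For $c_0=e^{-9D'}/3$ this contradicts $S\ge1$. ∎

### B.2 Criteria for thickness

For an interval $J=[x,(1+\rho)x]$ with $\rho\le3$, put $j=x^{-1/\nu}$. Let $\mathcal I$ be the set of $l$ for which $\lambda_l$ lies in the middle third of $J$. If $\rho j$ exceeds a constant, then $|\mathcal I|\asymp\rho j$.

**Lemma 5.** *The following holds if $D$ and $C_1$ exceed constants depending only on $\nu$. Every subset of $J$ of measure at least $|J|/12$ is $d$-thick in $J$ for all $d$. Next, suppose that $\tau\ge1/j$, $0<\delta\le1/3$ and*

$$\rho\ge C_1\tau\log(1/\delta).\tag{8}$$

*For at least a quarter of the indices $l\in\mathcal I$, let $E_l$ be a nonempty measurable subset of $[\lambda_l-\tau x,\lambda_l+\tau x]$. Then $\bigcup E_l$ is $d$-thick in $J$ in each of the following cases.*

- *(a) All $|E_l|\ge\delta x$.*
- *(b) The $E_l$ lie in distinct cells of the grid $\delta x\mathbb Z$, and all $|E_l|\ge e^{-|\mathcal I|}\delta x$.*
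- *(c) The $E_l$ lie in distinct cells of that grid, and $|\mathcal I|\ge24d$.*

*Proof.* Fix $z_1,\dots,z_{d-1}\in J$. It suffices to find a probability measure $\mu$ on the set in question such that, for each $i$,

$$\int\log\frac{|J|}{|\lambda-z_i|}\,d\mu=\int_0^\rho F(\ell)\frac{d\ell}{\ell}\le D,\qquad F(\ell)=\mu\{|\lambda-z_i|<\ell x\}.$$

For the first claim, the uniform measure has $F(\ell)\le24\ell/\rho$.

In (a) and (b), average the uniform probability measures on the $E_l$. In (c), first discard each $E_l$ whose cell, or an adjacent cell, contains some $z_i$. At most $3d\le|\mathcal I|/8$ sets are lost. Then average point masses, one in each remaining set. By (8), $\mu$ is supported in $J$.

A subinterval of $J$ of length $\ell x$ contains at most $C(\ell j+1)$ population eigenvalues. Thus $F(\ell)\le C(\ell+\tau)/\rho$. By (8), the range $\ell\ge\delta$ contributes at most a constant to the integral.

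For $\ell<\delta$, we have $F(\ell)\le2\ell/\delta$ in (a) and $F(\ell)=0$ in (c). In (b) at most three cells contribute, so

$$F(\ell)\le\frac{12}{|\mathcal I|}\Big(1\wedge\frac{2\ell e^{|\mathcal I|}}{\delta}\Big).$$

In each case this range also contributes at most a constant. ∎

### B.3 Choice of parameters

Fix $\gamma=\beta/(5\nu)$ and $D\ge25\cdot2^\nu$ large enough for Lemma 5. This fixes $\eta$ and $c_0$.

In each lower bound we choose $Y\in[\sqrt t,t]$ and a number $k\ge M$, where $M$ is a large constant. We then set

$$\epsilon=k^{-\nu}Y^{-2},\qquad m=\#\{l:\lambda_l\ge\eta^2\epsilon/4\}\asymp kY^{2/\nu}.$$

The goal is to show that the error is at least $cm^{-\kappa}\asymp\epsilon^{\kappa/\nu}$. We may assume that $m\le c'N_*$ for a small constant $c'$, chosen last. Otherwise the goal follows from (5) or Lemma 3. This assumption implies $t\le1/\epsilon\le N^\nu$.

Write $J(u,d)=[x,(1+\rho)x]$ for $d\in\{1,n(u)\}$. The definitions give $\rho\le3$, $\mathcal I\subset[1,m]$, and

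$$x\asymp\epsilon v^2,\qquad \rho\asymp d/v,\qquad j\asymp k(Y/v)^{2/\nu},$$

with constants independent of $M$. Putting $w=3Y/v$, we obtain four consequences:

$$m/|\mathcal I|\le Cv^3\qquad\text{if }\rho j\ge C,\tag{9}$$

$$\rho j\ge ckd/t\qquad\text{if }Y=t,\tag{10}$$

$$\rho j\ge ckw^{1/\nu}\qquad\text{if }d=n(u)\text{ and }w\ge1,\tag{11}$$

$$\rho\ge cv^{-\gamma}\ge cN^{-\beta/5}\gg\tau_0\log N\qquad\text{if }d=n(u).\tag{12}$$

For (11) we used $n(u)/v\ge cw^{-\gamma}$ and $\gamma\le1/\nu$. Since $n(u)\ge\sqrt v$, every fixed power of $v$ is at most $Ce^{n(u)}$. We always apply Lemma 5 with $\tau=12(1/j+\tau_0)$.

## C Lower bounds

### C.1 Circle model and NMNO

Take $Y=t$ and $k=Mt$. Let $u$ be given by Lemma 4, and let $J=J(u,1)$. By (10), $\rho j\ge cM$, so (9) applies.

Since $|J|\ge c\epsilon\gg N^{-\nu}$, every $x_l$ with $l\in\mathcal I$ lies in $J$, and hence outside $E(u)$. Lemma 3 and (9) give

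$$L[h]\ge c|\mathcal I|\,m^{-\kappa-1}e^{2Dn(u)}\ge cm^{-\kappa}.$$

This proves the lower bound in Proposition 1. ∎

### C.2 Wishart model: tuned schedules

We first bound how much the joint law of the eigenvalues can concentrate at very small scales.

**Lemma 6.** *Tile $\mathbb R^N$ by grid cubes $Q$ of side $\omega\le N^{-\nu-4}$. For every measurable set $S$,*

$$\mathbb P\big((\widehat\lambda_1,\dots,\widehat\lambda_N)\in S\big)\le2\sup_Q\frac{|S\cap Q|}{|Q|}.$$

*Proof.* Under the polar decomposition $VX^{1/2}$ of a $P\times N$ matrix, Lebesgue measure is proportional to $(\det X)^{(P-N-1)/2}dX\,dV$, where $dV$ is the invariant measure on orthonormal frames (Muirhead, 1982, Section 2.1). Take $P=N+1$ and $\Lambda_0=\operatorname{diag}(\lambda_1,\dots,\lambda_{N+1})$. The contribution of the first $N+1$ features to $H$ then has density

$$g(X)\propto\mathbf 1_{X\succ0}\int\exp\Big(-\frac N2\operatorname{Tr}\big(V^T\Lambda_0^{-1}VX\big)\Big)dV.$$

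It is orthogonally invariant. Since $\lambda_{N+1}\ge N^{-\nu}$, it satisfies

$$g(X+Z)\ge e^{-N^{\nu+1}\operatorname{Tr}Z}g(X)\qquad\text{for all }Z\succeq0.$$

Both properties survive convolution with the law of the remaining part of $H$. So they hold for the density $g_H$ of $H$.

The ordered eigenvalues have density

$$\psi(\mathbf s)\propto g_H(\operatorname{diag}\mathbf s)\prod_{i<l}(s_i-s_l)\,\mathbf 1_{s_1>\dots>s_N}.$$

Let $Q'$ be the translate of $Q$ by $2\omega(N,N-1,\dots,1)$. For $\mathbf s\in Q$ and $\mathbf s'\in Q'$, the coordinates of $\mathbf s'-\mathbf s$ are nonnegative, nonincreasing, and sum to at most $3N^2\omega$. No factor $s_i-s_l$ decreases, so $\psi(\mathbf s')\ge e^{-3/N}\psi(\mathbf s)$. Hence

$$\sum_Q|Q|\sup_Q\psi\le2\sum_Q\int_{Q'}\psi=2,$$

which implies the claim. ∎

Now take $Y=t$, $k=M\big(t\wedge(\log N+\sqrt b)\big)$ and $\omega=N^{-\nu-7}$. Call a grid cube $Q=\prod_lI_l$ *regular* if its cells $I_l$ are distinct and $I_l\subset[(1-3\tau_0)\lambda_l,(1+3\tau_0)\lambda_l]$ for all $l\le N_*$.

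The vector of eigenvalues lies in a regular cube with probability $1-o(1)$. The inclusions hold when $\Delta\le\tau_0$, by (4). Lemma 6 with side $N^{-\nu-4}$ shows that the probability of some two eigenvalues being within $\omega$ of each other is at most $2/N$.

**Lemma 7.** *For large $M$ there is a constant $\theta>0$ with the following property. For $h\in\mathcal P_t$, let $S$ be the set of points $\mathbf s$ in regular cubes with*

$$\frac1m\sum_{l\le m}|p(s_l)|^{2/5}\le\theta.$$

*Then the vector of eigenvalues lies in $S$ with probability at most $2^{-b}/N$.*

*Proof.* Let $u$ be given by Lemma 4. Take $d=1$ if $t\le\log N$, and $d=n(u)$ otherwise. By (10) or (11), $\rho j\ge cM$.

If $\mathbf s\in S$, then Markov's inequality and (9) show that at least half of the indices $l\in\mathcal I$ satisfy

$$|p(s_l)|\le(2\theta m/|\mathcal I|)^{5/2}\le(C\theta v^3)^{5/2}\le c_0e^{Dn(u)},$$

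provided $\theta$ is small. For these indices, $s_l\in E(u)$.

Suppose first that $t\le\log N$. Then $\rho\ge c/\log N\gg\tau_0$, so these $s_l$ lie in $J(u,1)$. This contradicts the choice of $u$, so $S$ is empty.

Now let $t>\log N$, so that $k\ge M\log N$. Put $\delta=\omega/x$. Then $\delta\le1/3$ and $\log(1/\delta)\le C\log N$, so (8) follows from (11) and (12). If $k=Mt$, then (10) gives $|\mathcal I|\ge24d$. Lemma 5(c) with $E_l=\{s_l\}$ again shows that $S$ is empty.

In the remaining case, (11) gives $|\mathcal I|\ge cM(\log N+\sqrt b)$. Fix a regular cube, and call $l\in\mathcal I$ *light* if $|E(u)\cap I_l|<e^{-|\mathcal I|}\omega$. By Lemma 5(b) and the choice of $u$, more than three quarters of the indices are light. A point of $S\cap Q$ therefore has $s_l\in E(u)$ for at least $|\mathcal I|/4$ light indices. Summing over the possible sets of such indices gives

$$\frac{|S\cap Q|}{|Q|}\le2^{|\mathcal I|}e^{-|\mathcal I|^2/4}\le\frac{2^{-b-1}}N.$$

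Lemma 6 completes the proof. ∎

**Proof of the lower bound in Theorem 2.** By Lemma 7 and a union bound, with probability $1-o(1)$ every schedule in the list satisfies

$$\frac1m\sum_{l\le m}|p(\widehat\lambda_l)|^{2/5}>\theta.\tag{13}$$

Let $\mathbf u_l$ be the unit eigenvectors of $H$, and put $g_l=m^{(\kappa+1)/2}\mathbf u_l^T\mathbf y/\sqrt N$. The vector $\mathbf v=\Lambda^{1/2}\Phi\mathbf u_l/(N\widehat\lambda_l)^{1/2}$ is a unit eigenvector of $\widehat\Sigma$. Given $\Phi$ with $\Delta\le\tau_0$, each $g_l$ with $l\le m$ is a centered Gaussian variable. By Lemma 1, its variance is at least

$$m^{\kappa+1}\sum_ic_i^2\frac{\widehat\lambda_l}{\lambda_i}\mathbf v_i^2\ge c.$$

Thus $\mathbb E[\,|g_l|^{-1/2}\mid\Phi]\le C$.

By Markov's inequality, there is an event of probability at least $1/2$ on which (13) and both conclusions of Lemma 2 hold, together with

$$\frac1m\sum_{l\le m}|g_l|^{-1/2}\le C,\qquad \sum_{l\le m}(\mathbf u_l^T\boldsymbol\varepsilon)^2\le Cm,\qquad \|\mathbf a_>\|^2+\frac{\|\Phi_>^T\mathbf a_>\|^2}{N}\le CN^{-\kappa}.$$

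Write $|p|^{2/5}=(g_l^2p^2)^{1/5}(|g_l|^{-1/2})^{4/5}$. Hölder's inequality and (13) give $m^{-1}\sum_{l\le m}g_l^2p(\widehat\lambda_l)^2\ge c$.

With $\boldsymbol\alpha=K^{-1}h(H)\mathbf y$, we have $p(H)\mathbf y=\Phi^T\mathbf a-K\boldsymbol\alpha+\sigma\boldsymbol\varepsilon$. Lemma 2 now gives

$$cm^{-\kappa}\le\frac1N\sum_{l\le m}\big(\mathbf u_l^Tp(H)\mathbf y\big)^2\le C\Big(\|\widehat{\mathbf a}-\mathbf a\|^2+N^{-\kappa}+\frac mN\Big).$$

For $m\le c'N_*$ with $c'$ small, the last two terms are absorbed by the left side. So on this event every schedule in the list has $\|\widehat{\mathbf a}-\mathbf a\|^2\ge cm^{-\kappa}$, whichever one is selected. ∎

### C.3 Wishart model: fixed schedules

For a fixed schedule, independence of the $a_l$ gives

$$2L[h]\ge\sum_lc_l^2\,\mathbb EB_l,\qquad B_l=\big\|\mathbf e_l-\Lambda\Phi K^{-1}h(H)\phi_l\big\|^2.\tag{14}$$

To use rare samples, we stretch a single feature. The argument is a form of the spectral averaging behind the estimate of Wegner (1981).

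**Lemma 8.** *Let $l\le N$ and $U=[\xi_0,\xi_1]$ with $\xi_0\ge\lambda_l\vee\epsilon_*$. Let $\pi_U$ be $|U|$ times the minimum over $U$ of the density of $\xi=\lambda_l\|\phi_l\|^2/N$. Then $p^2\le C\,\mathbb EB_l/\pi_U$ on a subset of $[(1-\tau_0)\xi_0,(1+\tau_0)\xi_1]$ of measure at least $|U|/4$.*

*Proof.* Write $H=H'+\xi\mathbf o\mathbf o^T$ with $\mathbf o=\phi_l/\|\phi_l\|$. The variables $H'$, $\xi$ and $\mathbf o$ are independent. Let $\mu_\xi$ be the spectral measure of $H$ at $\mathbf o$.

Let $G_l$ be the event that $G$ holds and that $\Phi_\le$ without row $l$ has norm at most $3\sqrt N$. It is independent of $\phi_l$ and has probability $1-o(1)$. On $G_l$, Lemma 2 with $\mathbf a=\mathbf e_l$ gives

$$\|p(H)\phi_l\|\le\big(\|\phi_l\|+C\sqrt N\big)\sqrt{B_l}.$$

For $\xi\in U$ we have $\|\phi_l\|\ge\sqrt N$, so $\int p^2d\mu_\xi\le CB_l$. Therefore the measure

$$\bar\mu=\frac1{|U|}\int_U\mathbb E\big[\mathbf 1_{G_l}\mu_\xi\mid\xi\big]\,d\xi$$

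satisfies $\int p^2d\bar\mu\le C\,\mathbb EB_l/\pi_U$.

The spectral averaging identity (Simon and Wolff, 1986) states that $\int_{\mathbb R}\mu_\xi(F)\,d\xi=|F|$ for every Borel set $F$. Hence $\bar\mu$ has density at most $1/|U|$.

It remains to locate $\bar\mu$. Put $R=H'(H'+\xi)^{-1}$ and $r=\mathbf o^TR\,\mathbf o\in[0,1]$. The Sherman–Morrison formula gives

$$(H-\xi)(H+\xi)^{-1}\mathbf o=\frac{(2R-r)\mathbf o}{2-r},\qquad\text{so}\qquad\int\Big(\frac{\lambda-\xi}{\lambda+\xi}\Big)^2d\mu_\xi\le4r.$$

By (4), $\mathbb E[r\mid\xi]=\mathbb E[\operatorname{Tr}R\mid\xi]/N\le CN^{-\beta}$ for $\xi\ge\epsilon_*$. The mass of $\bar\mu$ outside the stated interval is therefore at most $CN^{-\beta}/\tau_0^2=o(1)$, and the mass inside is at least $1/2$. Markov's inequality and the density bound give the claim. ∎

**Proof of the lower bound in Theorem 1.** Put $\mathcal L=\log(e+N/t)$. If $t\le\mathcal L$, the claim follows from Theorem 2. Otherwise take $Y^2=t(t\wedge N)$ and $k=M\mathcal L$.

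Suppose that $L[h]\le\theta m^{-\kappa}$. Let $u$ be given by Lemma 4, and write $n=n(u)$ and $J=J(u,n)$. We show that $E(u)$ is $n$-thick in $J$ when $\theta$ is a small enough constant, which is a contradiction.

By Stirling's formula, the density of $\|\phi_l\|^2/N$ at $s\ge1$ is at least

$$c\sqrt N\,s^{-1}e^{-N(s-1-\log s)/2}.\tag{15}$$

*Case $v\le3Y$.* Put $\delta_0=\sqrt{n/N}\wedge(1/j+\tau_0)$, so that $N^{-1/2}\le\delta_0\le1$. For $l\in\mathcal I$, take $U=[\lambda_l,(1+\delta_0)\lambda_l]$. Then (15) gives $\pi_U\ge ce^{-n}$.

By (14) and (9), at least half of the indices $l\in\mathcal I$ have $\mathbb EB_l\le C\theta v^3$. For each of them, Lemma 8 gives a set $E_l$ within distance $\tau x$ of $\lambda_l$, of measure at least $\delta_0x/4$, on which

$$p^2\le C\theta v^3e^n\le c_0^2e^{2Dn}.$$

To apply Lemma 5(a), we check (8) with $\delta=\delta_0/4$. The part of $\tau$ involving $\tau_0$ is handled by (12). For the part $1/j$, use $j\le Ckw^2$, $n\ge Yw^{-2}$ and $N/Y\le1\vee N/t$. These give

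$$\log(1/\delta)\le\log(4j)+\log^+(N/n)\le C+\log k+\mathcal L+4\log w.$$

By (11), $\rho j\ge cM\mathcal Lw^{1/\nu}$. Thus $\log(1/\delta)/(\rho j)$ tends to zero uniformly as $M\to\infty$, and (8) holds.

*Case $v>3Y$.* Since $v\le3t$, this case requires $t>N$. Then $Y^2=tN$, $k\le2M$ and $x\ge\epsilon Y^2=k^{-\nu}$. Take $l$ with $\lambda_l=\lceil k\rceil^{-\nu}$, and let $U$ be the middle third of $J$.

For $\xi\in U$ we have $\xi\le49\epsilon v^2$, and hence

$$\frac{N\xi}{\lambda_l}\le49\cdot2^\nu\,\frac{v^2}{t}\le2Dn.$$

The expression (15) is at least $ce^{-Ns/2}$, so $\pi_U\ge c\rho e^{-Dn}$. Since $l$ is bounded by a constant, (14) gives $\mathbb EB_l\le C\theta$.

By Lemma 8 and (12), there is a subset of $J$ of measure at least $|J|/12$ on which $p^2\le C\theta\rho^{-1}e^{Dn}\le c_0^2e^{2Dn}$. It is $n$-thick by Lemma 5. ∎

## D Upper bounds

### D.1 Construction of the schedule

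Fix an integer $q\ge\kappa/\nu+2$. We combine an accelerating polynomial with roots at the leading eigenvalues, as in Axelsson and Lindskog (1986). Multiple roots compensate for the uncertainty in the eigenvalues.

**Lemma 9.** *Let $k$ be an integer with $0\le k\le t/4$. Let $A=\frac32\lambda_{k+1}$, or any $A>0$ if $k=0$. Let $z_l\in[\frac34\lambda_l,\frac32\lambda_l]$ for $l\le k$, and put $\epsilon=A/t^2$. There is $h\in\mathcal P_t$, with all roots of $p=1-h$ real and positive, such that*

$$p(\lambda)^2\le C(1+\lambda/\epsilon)^{-q},\qquad|h(\lambda)|\le C(1\wedge\lambda/\epsilon)\tag{16}$$

*whenever $\lambda\in[0,A]$ or $|\lambda/z_l-1|\le e^{-C_2k}$ for some $l\le k$. Here $C_2$ is a constant. Moreover, $|p(\lambda)|\le(1\vee4\lambda/A)^t$ for all $\lambda\ge0$.*

*Proof.* Let $n=2\lfloor t/(2q)\rfloor+1\asymp t$, and define

$$p_0(A\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^q.$$

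This is a polynomial of degree at most $t/2$, with roots $A\sin^2(\pi i/n)$ for $1\le i<n/2$. It satisfies $p_0^2\le1\wedge(A/(n^2\lambda))^q$ on $[0,A]$.

Put $r_l=8z_l/A\ge4$, so that $\sum_{l\le k}\log r_l\le Ck$. Define

$$p(\lambda)=p_0(\lambda)\prod_{l\le k}(1-\lambda/z_l)^{d_l},\qquad d_l=\Big\lceil\frac{(q+1)t\log r_l}{C_2k}\Big\rceil.$$

For large $C_2$ we have $\sum_ld_l\le k+t/4\le t/2$, so $\deg p\le t$.

Every factor is bounded by $1$ on $[0,A]$, which gives the first bound in (16) there. By Chebyshev's growth bound, $p$ is at most $(1\vee4\lambda/A)^t$ in absolute value for $\lambda\ge0$. The same holds with the factor $(1-\lambda/z_l)^{d_l}$ removed. Near $z_l$, therefore,

$$|p(\lambda)|\le e^{-C_2kd_l}r_l^t\le r_l^{-qt},\qquad\text{while}\qquad1+\lambda/\epsilon\le t^2r_l\le r_l^{2t}.$$

This proves the first bound near $z_l$.

The reciprocals of the roots of $p$, counted with multiplicity, sum to at most $C/\epsilon$. Hence $|h(\lambda)|\le C\lambda/\epsilon$ for $\lambda\le\epsilon/C$. At the other points considered, $|h|\le C$. ∎

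Gradient descent whose step sizes are the reciprocals of these roots realizes this schedule.

**Lemma 10.** *Let $\epsilon\ge c\epsilon_*$. Let the profile $h$ and the event $\Omega\subset\{\Delta\le1/8\}$ be determined by $\Phi$. If on $\Omega$ the bounds (16) hold at $0$ and at every eigenvalue of $H$, then*

$$\mathbb E\big[\mathbf 1_\Omega\|\widehat{\mathbf a}-\mathbf a\|^2\big]\le C\big(\epsilon^{\kappa/\nu}+N^{-\beta}\big).$$

*Proof.* Given $\Phi$, the mean squared error is

$$\sum_lc_l^2B_l+\frac{\sigma^2}N\operatorname{Tr}\big[\Lambda\,h(\widehat\Sigma)^2\widehat\Sigma^{+}\big],\qquad B_l=\lambda_l^{-1}\big\|\Lambda^{1/2}p(\widehat\Sigma)\mathbf e_l\big\|^2,$$

where $\widehat\Sigma^+$ is the pseudoinverse. On $\Omega$ we have $\Lambda\preceq C(\widehat\Sigma+\epsilon)$ by Lemma 1, and $(\lambda+\epsilon)h(\lambda)^2\le C\lambda(1\wedge\lambda/\epsilon)$ by (16). By (4), the trace term contributes at most $CN^{-\beta}$.

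If $\lambda_l\le\epsilon\vee\epsilon_*$, the same two bounds give $B_l\le2+C\|\phi_l\|^2/N$. These indices contribute at most $C\epsilon^{\kappa/\nu}$.

For the other indices, split the spectrum of $\widehat\Sigma$ at $\lambda_l/2$. Lemma 1 and the bound $(\lambda+\epsilon)p(\lambda)^2\le C\epsilon(1+\lambda/\epsilon)^{1-q}$ give

$$B_l\le C(\epsilon/\lambda_l)^q+C\Delta^2.$$

Sum with weights $c_l^2$, using $q\nu>\kappa$ and (3). ∎

### D.2 Application to the three settings

In each row of Table 1, $\Gamma=1$ at $t=1$, and $\Gamma$ changes by a bounded factor from $t$ to $t+1$. By using fewer steps if necessary, we may assume $\Gamma\le C/\epsilon_*$. The choices below then have $\epsilon\ge c\epsilon_*$ and $k+1\le N_*$. Unless stated otherwise, $A=\frac32\lambda_{k+1}$.

**Proposition 1.** Take $k=\lfloor t/4\rfloor$ and $z_l=x_l$, so that $\epsilon\asymp t^{-2-\nu}$. Then (16) holds at every $x_l$, and $x_l\asymp\lambda_l$. Lemma 3 gives

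$$L[h]\le C\big(\epsilon^{\kappa/\nu}+\epsilon^{-1/\nu}/N\big)\le C\big(\epsilon^{\kappa/\nu}+N^{-\beta}\big).\qquad∎$$

**Theorem 2.** If $\Delta>\tau_0$, select $h=0$. By (3), this costs at most $Ce^{-cN^{1/3}}$. For $\Delta\le\tau_0$ we have two constructions, each with a small constant $c$.

- Take $k=\lfloor c(t\wedge\log N)\rfloor$ and $z_l=\lambda_l$. This uses a single schedule, and $2\tau_0\le e^{-C_2k}$.
- Take $k=\lfloor c(t\wedge\sqrt b)\rfloor$. Obtain $z_l/\lambda_l$ by rounding $\widehat\lambda_l/\lambda_l$ to a grid in $[\frac34,\frac32]$ of mesh $e^{-C_2k}/2$. This uses at most $(3e^{C_2k})^k\le2^{b-1}$ schedules.

In both cases (4) shows that (16) holds at every eigenvalue. The construction with the larger $k$ has $\epsilon\asymp1/\Gamma$, and Lemma 10 finishes the proof. ∎

**Theorem 1.** Let $c_1$ be a small constant and $C_3$ a large one.

- If $t\le c_1N$, take $\delta=(t/N)^{\beta/3}\le1/8$, $k=\lfloor c(t\wedge\log(N/t))\rfloor$ and $z_l=\lambda_l$. For small $c$ we have $2\delta\le\delta^{2/3}\le e^{-C_2k}$.
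- If $t>c_1N$, take $\delta=1/8$, $k=0$ and $A=C_3(1+t/N)$.

In both cases $\epsilon\asymp1/\Gamma$, and Lemma 10 applies with $\Omega=\{\Delta\le\delta\}$. It remains to bound the error outside $\Omega$.

Lemma 9 gives $|h(\lambda)|/\lambda\le C\epsilon^{-1}(1\vee4\lambda/A)^t$ for all $\lambda>0$. Consequently

$$\|\widehat{\mathbf a}\|^2\le C\epsilon^{-2}\big(1\vee4\widehat\lambda_1/A\big)^{2t}\,\widehat\lambda_1\|\mathbf y\|^2/N.$$

By Hölder's inequality and (3),

$$\mathbb E\big[\mathbf 1_{\Delta>\delta}\|\widehat{\mathbf a}-\mathbf a\|^2\big]\le N^Ce^{-cN\delta^2}\Big(\mathbb E\big(1\vee4\widehat\lambda_1/A\big)^{8t}\Big)^{1/4}.$$

For $t>c_1N$, the last factor is at most $2$ by (3), provided $C_3$ is large.

For $t\le c_1N$, the last factor is at most $e^{Ct\log(k+2)}$. Here $k\le\log(N/t)$, while $N\delta^2\ge t(N/t)^{1/3}\ge N^{1/3}$. For small $c_1$, the whole expression is therefore at most $N^Ce^{-cN^{1/3}}$.

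In both cases this contribution is $o(N^{-\beta})$, which completes the proof. ∎
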